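# Following the Perturbed Leader with the Regret of Hedge

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Hazan (2015) proved that Gaussian Follow the Perturbed Leader (FTPL) has regret at most $2k\sqrt{2T\ln N}$ on any set of $N$ binary vectors with at most $k$ ones. We give a Gaussian FTPL algorithm with regret at most $k\sqrt{T\ln N/2}+2k\sqrt T$, in every dimension and for every horizon. The leading term is four times smaller and equals that of Hedge, and no algorithm can improve its constant. The proof rests on a new inequality for the Gaussian measure of polyhedra with sparse binary normals. We also show that the predictions can be computed with about $\sqrt{T\ln N}$ oracle calls instead of $T$, and that this power of $T$ is optimal in high dimension.

## 1. Introduction

A learner that repeatedly selects a route, a ranking or a spanning tree faces far too many options to keep a weight for each. Usually it can, however, find the cheapest option for a given cost vector. Follow the Perturbed Leader needs only this optimization oracle: it adds noise to the past losses and asks for a minimizer.

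How much regret does this convenience cost? Suppose there are $N$ options, each with at most $k$ components, and component losses lie in $[0,1]$. Hedge, which maintains all $N$ weights, has regret at most $k\sqrt{T\ln N/2}$. As a function of $k$, $N$ and $T$, this is asymptotically the best possible guarantee. The main theorem of Cohen and Hazan (2015) gives FTPL a bound of the same order, but four times larger.

We remove this factor on every structured set. Our algorithm is still Gaussian FTPL. We let the noise shrink as the horizon approaches, and we add one normal variable shared by all coordinates. The main work is a sharper bound on the curvature of the expected perturbed minimum. We then show that most of the oracle calls can be skipped without changing any prediction.

### 1.1. Related work

Kalai and Vempala (2005) introduced FTPL for structured problems. Neu and Bartók (2013) proved a regret bound of $O(k^{3/2}\sqrt{T\ln d})$ for exponential noise in dimension $d$. Cohen and Hazan (2015) treated Gaussian noise by the smoothing method of Abernethy et al. (2014), which we also use. The best previous FTPL bound we know in terms of $k$, $N$ and $T$ is due to Negrea et al. (2027, Section 3.1).

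| Algorithm | Regret bound | Access to the set |
|---|---|---|
| Cohen and Hazan (2015) | $2\sqrt2\,k\sqrt{T\ln N}$ | $T$ oracle calls |
| Negrea et al. (2027) | $2k\sqrt{T\ln (2N)}$ | $T$ oracle calls |
| This paper | $\frac1{\sqrt2}k\sqrt{T\ln N}+2k\sqrt T$ | $T$ calls, or $\tilde O(\sqrt{(T+k)\ln N})$ in expectation |
| Hedge | $\frac1{\sqrt2}k\sqrt{T\ln N}$ | weighted sampling from all $N$ options |

Here $\tilde O$ hides logarithms of $d$ and $T$. Our bound is smaller than both earlier FTPL bounds for every $N\ge4$.

The optimality of Hedge's constant is due to Cesa-Bianchi et al. (1997). For prediction with expert advice, where $k=1$, FTPL with Gumbel noise coincides with Hedge (Kuzmin & Warmuth, 2005). That identity uses an independent perturbation for each option, which a linear oracle cannot supply in general.

Component Hedge (Koolen et al., 2010) has regret $O(k\sqrt{T\ln(ed/k)})$. This is smaller than every entry of the table when $\ln N\gg\ln(ed/k)$. It requires a projection onto the convex hull and a decomposition in each round. Like Cohen and Hazan, we consider algorithms without these steps.

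Noise that imitates the remaining rounds is the random playout idea of Rakhlin et al. (2012). Kobzar et al. (2020) study the corresponding heat equation potentials for expert advice. Our geometric lemma follows the pattern of Hamilton's (1986) maximum principle for tensors; see Kim and Milman (2012) for a use of such principles on logarithmic Hessians along the heat flow. Our contribution there is the invariant cone and its application.

Lazy versions of FTPL go back to Kalai and Vempala (2005). Their Gaussian form (Sherman & Koren, 2021) couples consecutive perturbed loss vectors. At our noise level this gives a bound of order $\sqrt{dT/k}$ calls, which saves nothing once $d\ge kT$. Devroye et al. (2013) bound the number of leader changes by showing that the leader usually wins by a margin. We combine this idea with the worst-case scenario test of optimization with interval data (see Yaman et al., 2001).

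### 1.2. Contributions

- We prove that a Gaussian FTPL algorithm has regret at most $k\sqrt{T\ln N/2}+2k\sqrt T$ on every structured set (Theorem 1). The leading constant is optimal for every $k$.
- We implement it with $\tilde O(\sqrt{(T+k)\ln N})$ expected oracle calls (Theorem 5). In high dimension the dependence on $T$ is optimal up to logarithms (Theorem 7).
- We determine the worst-case leading constant of Cohen and Hazan's fixed-variance algorithm on sets whose elements have exactly $k$ ones (Theorem 6). With the best tuning it is $\sqrt2$ times the optimum, so a change of algorithm is necessary.

## 2. Preliminaries

### 2.1. Online structured learning

Fix a set $\mathcal X\subseteq\{0,1\}^d$ with $N=|\mathcal X|\ge2$. Write $|x|=\sum_i x_i$, and assume $|x|\le k$ for all $x\in\mathcal X$. In round $t\in[T]$ the learner predicts $x_t\in\mathcal X$, observes $\theta_t\in[0,1]^d$ and loses $\langle x_t,\theta_t\rangle$. With $\Theta_t=\sum_{\tau<t}\theta_\tau$,

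$$\mathrm{Regret}=\sum_{t=1}^T\langle x_t,\theta_t\rangle-\min_{x\in\mathcal X}\langle x,\Theta_{T+1}\rangle .$$

An oracle call with input $y\in\mathbb R^d$ returns an element of $\arg\min_{x\in\mathcal X}\langle x,y\rangle$. Unless stated otherwise the adversary is oblivious, meaning that the losses are fixed before the game.

### 2.2. Notation and standard facts

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{diag}(M)$ for the diagonal part of a matrix $M$. The symbol $\preceq$ denotes the positive semidefinite order. We use three standard facts.

- The expected maximum of $N$ centered normal variables with variances at most $k$ is at most $\sqrt{2k\ln N}$, whatever their correlations.
- Let $m_N$ be the expected maximum of $N$ independent standard normal variables. Then $m_N/\sqrt{2\ln N}\to1$. The maximum itself, suitably centered and multiplied by $\sqrt{2\ln N}$, converges in law to the Gumbel distribution (Leadbetter et al., 1983).
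- A convolution of logconcave functions is logconcave (Prékopa, 1973).

## 3. Our algorithm

Let $\gamma\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,1)$ be independent. The perturbation is

$$Z=\gamma+\frac{g}{\sqrt k}\,\mathbf 1 .$$

If all elements of $\mathcal X$ have the same number of ones, $g$ has no effect on the leader. The scale of the perturbation is defined by

$$b_t=\frac{\sqrt k}{2}\Big(\sqrt{T-t}+\frac12\Big)\quad(0\le t\le T),\qquad \eta_t(u)=b_t+(1-u)^2(b_{t-1}-b_t)\quad(0\le u\le1).$$

The algorithm uses a random $u$, which will eliminate all discretization error from the analysis.

> **Algorithm 1.** Follow the perturbed leader with shrinking noise
>
> Input: $k$, $T$ and an oracle for $\mathcal X$.
>
> 1. Draw $Z$, and independently draw $U$ uniformly from $[0,1]$.
> 2. In round $t=1,\dots,T$, predict $x_t\in\arg\min_{x\in\mathcal X}\langle x,\ \Theta_t+\eta_t(U)Z\rangle$.

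**Theorem 1.** *Let $W=\mathbb E\max_{x\in\mathcal X}\langle x,Z\rangle$. For all losses $\theta_t\in[0,1]^d$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}]\le\frac{\sqrt k}{2}\Big(\sqrt T+\frac12\Big)W+\frac32k\sqrt T .$$

*Moreover $W\le\sqrt{2k\ln N}$, and*

$$\mathbb E[\mathrm{Regret}]\le k\sqrt{\frac{T\ln N}{2}}+2k\sqrt T .$$

We regard the usual potential as a function of the noise scale as well as the cumulative loss:

$$\Phi(\theta,\eta)=\mathbb E\min_{x\in\mathcal X}\langle x,\theta+\eta Z\rangle,\qquad \eta>0 .$$

It is smooth, being a Gaussian convolution, and it is jointly concave. Let $\hat x$ be the minimizer inside the expectation, which is almost surely unique. With $\nabla$ acting on $\theta$, we have $\nabla\Phi=\mathbb E[\hat x]$. Define

$$H(\theta,\eta)=-\nabla^2\Phi(\theta,\eta)\succeq0,\qquad \omega(\theta,\eta)=-\partial_\eta\Phi(\theta,\eta)=-\mathbb E\langle\hat x,Z\rangle .$$

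Gaussian integration by parts in $\gamma$ and in $g$ gives the first two identities below, and the third follows from them:

$$\eta H=-\mathbb E[\hat x\gamma^\top],\qquad \eta H\mathbf 1=-\sqrt k\,\mathbb E[g\hat x],\qquad \omega=\eta\Big(\operatorname{Tr}H+\frac{\mathbf 1^\top H\mathbf 1}{k}\Big). \tag{1}$$

Thus $\omega\ge0$, and $\omega\le W$ by the symmetry of $Z$. By concavity, $\omega$ is nondecreasing in $\eta$.

*Proof of Theorem 1.* Put $\tilde\Phi=\Phi-3\sqrt k\,\eta$ and $\tilde\omega=-\partial_\eta\tilde\Phi=\omega+3\sqrt k$. Lemma 2 below shows that

$$\ell^\top H(\theta,\eta)\,\ell\le\frac{k}{4\eta}\,\tilde\omega(\theta,\eta)\qquad\text{for all }\ell\in[0,1]^d. \tag{2}$$

Fix $t$, and abbreviate $\eta(u)=\eta_t(u)$ and $y(u)=\Theta_t+u\theta_t$. Since $\sqrt{n+1}-\sqrt n\ge1/(2\sqrt n+1)$, we have

$$b_{t-1}-b_t\ge\frac{k}{8b_t},\qquad\text{and hence}\qquad-\eta'(r)\ge(1-r)\frac{k}{4b_t}. \tag{3}$$

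The path $u\mapsto(y(u),\eta(u))$ leads from $(\Theta_t,b_{t-1})$ to $(\Theta_{t+1},b_t)$. Differentiating along it,

$$\tilde\Phi(\Theta_{t+1},b_t)-\tilde\Phi(\Theta_t,b_{t-1})=\int_0^1\langle\nabla\Phi(y(u),\eta(u)),\theta_t\rangle\,du+\int_0^1-\eta'(r)\,\tilde\omega(y(r),\eta(r))\,dr. \tag{4}$$

The learner's mean prediction is $\mathbb E[x_t]=\int_0^1\nabla\Phi(y(0),\eta(u))\,du$. The first integral in (4) therefore equals

$$\mathbb E\langle x_t,\theta_t\rangle-\int_0^1\!\!\int_0^u\theta_t^\top H(y(r),\eta(u))\,\theta_t\,dr\,du .$$

For $r\le u$ we have $b_t\le\eta(u)\le\eta(r)$. By (2) and the monotonicity of $\tilde\omega$, the double integral is at most

$$\int_0^1(1-r)\frac{k}{4b_t}\,\tilde\omega(y(r),\eta(r))\,dr .$$

By (3), this is at most the second integral in (4). We conclude that

$$\mathbb E\langle x_t,\theta_t\rangle\le\tilde\Phi(\Theta_{t+1},b_t)-\tilde\Phi(\Theta_t,b_{t-1}). \tag{5}$$

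Now sum over $t$. We have $\Phi(0,b_0)=-b_0W$, and $\Phi(\Theta_{T+1},b_T)\le\min_x\langle x,\Theta_{T+1}\rangle$ because $\mathbb EZ=0$. Hence

$$\mathbb E[\mathrm{Regret}]\le b_0W+3\sqrt k\,(b_0-b_T),$$

which is the first claim.

Subtracting $\sqrt k\,g$ from every $\langle x,Z\rangle$ does not change the expected maximum. The resulting variables have variance $|x|+(k-|x|)^2/k\le k$, so $W\le\sqrt{2k\ln N}$. This gives

$$\mathbb E[\mathrm{Regret}]\le k\sqrt{\frac{T\ln N}{2}}+\frac k2\sqrt{\frac{\ln N}{2}}+\frac32k\sqrt T .$$

If $\ln N\le2T$, the middle term is at most $k\sqrt T/2$. Otherwise the last claim follows from $\mathrm{Regret}\le kT$. □

If $Z$ and $U$ are redrawn in each round, (5) holds conditionally on the past. The theorem then also holds against non-oblivious adversaries.

It remains to prove (2). Changing leaders from $x$ to $x'$ can change $2k$ coordinates, and an argument based on this count loses a factor of two in (2). We look instead at the level sets of the minimum. Their facet normals are the vectors $x$ themselves, which have at most $k$ nonzero coordinates.

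**Lemma 2.** *For all $\theta\in\mathbb R^d$, $\eta>0$ and $\ell\in[0,1]^d$,*

$$\ell^\top H(\theta,\eta)\,\ell\le\frac{k}{4\eta}\big(\omega(\theta,\eta)+3\sqrt k\big).$$

*Proof.* Let $f(y)=\min_{x\in\mathcal X}\langle x,y\rangle$ and $H_0(\theta)=-\nabla^2\,\mathbb Ef(\theta+\gamma)$. We first show that

$$s^\top H_0s\le k\operatorname{Tr}H_0+\sqrt{\pi/2}\;k^{3/2}\qquad\text{for all }s\in[-1,1]^d. \tag{6}$$

Define $F(\theta,z)=\Pr[f(\theta+\gamma)>z]$. Differentiating the Gaussian density gives

$$H_0=-\mathbb E\big[f(\theta+\gamma)(\gamma\gamma^\top-I)\big],\qquad\nabla^2F=\mathbb E\big[\mathbf 1_{[f(\theta+\gamma)>z]}(\gamma\gamma^\top-I)\big].$$

Since $f=\int(\mathbf 1_{[f>z]}-\mathbf 1_{[z<0]})\,dz$ and $\mathbb E[\gamma\gamma^\top-I]=0$, Fubini's theorem yields

$$H_0=\int_{\mathbb R}-\nabla^2F(\theta,z)\,dz. \tag{7}$$

For each $z$, the function $F(\cdot,z)$ is either identically zero or everywhere positive. Only the second case contributes to (7). In that case let $M=-\nabla^2\ln F$, so that

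$$-\nabla^2F=FM-\frac{\nabla F\,\nabla F^\top}{F}.$$

Lemma 3 below states that $0\preceq M\preceq k\operatorname{diag}(M)$. Consequently,

$$s^\top(-\nabla^2F)s\le F\,s^\top Ms\le kF\operatorname{Tr}M=k\operatorname{Tr}(-\nabla^2F)+k\,\frac{\|\nabla F\|^2}{F}. \tag{8}$$

We bound $\|\nabla F\|$ in two ways. First, $f$ is $\sqrt k$-Lipschitz, so $F(\theta+v,z)\le F(\theta,z-\sqrt k\|v\|)$. Thus $\|\nabla F\|\le-\sqrt k\,\partial_zF$ for almost every $z$.

Second, $a=\nabla F/F$ is the mean of $\gamma$ conditioned on the event $f(\theta+\gamma)>z$. By Jensen's inequality under this conditioning,

$$e^{\|a\|^2}\le\frac{\mathbb Ee^{\langle a,\gamma\rangle}}{F}=\frac{e^{\|a\|^2/2}}{F},$$

so $\|a\|\le\sqrt{2\ln(1/F)}$. Since $F$ is nonincreasing in $z$, the two bounds give

$$\int_{F>0}\frac{\|\nabla F\|^2}{F}\,dz\le\sqrt k\int_{F>0}\sqrt{2\ln(1/F)}\,(-\partial_zF)\,dz\le\sqrt k\int_0^1\sqrt{2\ln(1/u)}\,du=\sqrt{\frac{\pi k}{2}}.$$

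Integrating (8) and using (7) proves (6).

We now return to $H$. Conditioning on $g$ shows that $H(\theta,\eta)=\eta^{-1}\,\mathbb E\,H_0(\theta/\eta+g\mathbf 1/\sqrt k)$. Take $s=2\ell-\mathbf 1\in[-1,1]^d$. By (6),

$$s^\top Hs\le k\operatorname{Tr}H+\sqrt{\pi/2}\;k^{3/2}/\eta .$$

Since $|\langle s,\hat x\rangle|\le k$ and $\mathbb E|g|=\sqrt{2/\pi}$, the second identity in (1) gives $s^\top H\mathbf 1\le\sqrt{2/\pi}\;k^{3/2}/\eta$. By the third identity,

$$4\,\ell^\top H\ell=s^\top Hs+\mathbf 1^\top H\mathbf 1+2s^\top H\mathbf 1\le\frac k\eta\Big(\omega+\big(\sqrt{\pi/2}+2\sqrt{2/\pi}\big)\sqrt k\Big).$$

Finally, $\sqrt{\pi/2}+2\sqrt{2/\pi}<3$. □

### 3.1. The Gaussian measure of a sparse polyhedron

**Lemma 3.** *Fix $z\in\mathbb R$ such that $K=\{y:\langle x,y\rangle>z\text{ for all }x\in\mathcal X\}$ is nonempty. For every $\theta$, the matrix $M=-\nabla^2\ln\Pr[\theta+\gamma\in K]$ satisfies*

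$$0\preceq M\preceq k\operatorname{diag}(M).$$

We will add the Gaussian noise in small steps and follow the Hessian. For the induction to work, we track a second inequality alongside the desired one. Define

$$\mathcal C=\Big\{M\ :\ 0\preceq M\preceq k\operatorname{diag}(M),\quad\|Me_i\|\le\sqrt k\,M_{ii}\ \text{ for all }i\Big\}.$$

This is a closed convex cone of symmetric matrices. It contains $xx^\top$ for each $x\in\mathcal X$, because $\langle s,x\rangle^2\le k\sum_ix_is_i^2$ for all $s$ and $\|xx^\top e_i\|=x_i\sqrt{|x|}$.

For $\tau>0$ and $M\succeq0$, let $R_\tau(M)=M(I+\tau M)^{-1}$. Lemma 4 below shows that $R_\tau$ maps $\mathcal C$ into itself. Also,

$$R_\tau(A)-R_\tau(B)=(I+\tau A)^{-1}(A-B)(I+\tau B)^{-1},$$

so $R_\tau$ is $1$-Lipschitz in the Frobenius norm on positive semidefinite matrices.

*Proof of Lemma 3.* Fix $m>0$. We replace the indicator of $K$ by $e^{-V}$, and define

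$$V(y)=\sum_{x\in\mathcal X}\ln\big(1+e^{m(z-\langle x,y\rangle)}\big),\qquad\Lambda_v(\theta)=-\ln\mathbb E\,e^{-V(\theta+\sqrt v\gamma)}\quad(0\le v\le1).$$

The function $V$ is convex, so every $\Lambda_v$ is convex by Prékopa's theorem. The derivatives of $V$ of orders one to three are bounded. Those of $\Lambda_v$ are polynomials in expectations of products of these derivatives under a tilted probability measure. They are therefore bounded uniformly in $\theta$ and $v$. The implicit constants below may depend on $m$ and $\mathcal X$, but not on $\theta$, $v$ or $\tau$.

Let $\delta(v)=\sup_\theta\operatorname{dist}(\nabla^2\Lambda_v(\theta),\mathcal C)$, measured in the Frobenius norm. The Hessian of $V$ is a nonnegative combination of the matrices $xx^\top$, so $\delta(0)=0$.

Fix $\theta$ and $0\le v<v+\tau\le1$. We have $\Lambda_{v+\tau}(\theta)=-\ln\mathbb Ee^{-\Lambda_v(\theta+\sqrt\tau\gamma)}$. Let $\mu$ be the law of $\gamma$ reweighted by $e^{-\Lambda_v(\theta+\sqrt\tau\gamma)}$. Differentiating twice gives

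$$\nabla^2\Lambda_{v+\tau}(\theta)=\bar M-\operatorname{Cov}_\mu\big(\nabla\Lambda_v(\theta+\sqrt\tau\gamma)\big),\qquad\bar M=\mathbb E_\mu\nabla^2\Lambda_v(\theta+\sqrt\tau\gamma). \tag{9}$$

Since $\Lambda_v$ is Lipschitz, the density of $\mu$ relative to the standard Gaussian is $\exp\big(O(\sqrt\tau(1+\|\gamma\|))\big)$. Hence $\operatorname{Cov}_\mu(\gamma)=I+O(\sqrt\tau)$ and $\mathbb E_\mu\|\gamma\|^4=O(1)$. By Taylor's theorem,

$$\nabla\Lambda_v(\theta+\sqrt\tau\gamma)=\nabla\Lambda_v(\theta)+\sqrt\tau\,\nabla^2\Lambda_v(\theta)\gamma+O(\tau\|\gamma\|^2),\qquad\bar M=\nabla^2\Lambda_v(\theta)+O(\sqrt\tau).$$

The covariance in (9) is thus $\tau\bar M^2+O(\tau^{3/2})$. Since $R_\tau(\bar M)=\bar M-\tau\bar M^2+O(\tau^2)$,

$$\nabla^2\Lambda_{v+\tau}(\theta)=R_\tau(\bar M)+O(\tau^{3/2}).$$

Now $\bar M\succeq0$, and $\operatorname{dist}(\bar M,\mathcal C)\le\delta(v)$ because $\mathcal C$ is convex. Applying $R_\tau$ cannot increase this distance, since $R_\tau$ is $1$-Lipschitz and preserves $\mathcal C$. Therefore

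$$\delta(v+\tau)\le\delta(v)+O(\tau^{3/2}).$$

Taking $n$ steps of size $1/n$ and letting $n\to\infty$ gives $\delta(1)=0$.

Finally let $m\to\infty$. Then $e^{-V}$ tends to $\mathbf 1_K$ almost everywhere, and it is bounded by $1$. Placing the derivatives on the Gaussian density, dominated convergence shows that $e^{-\Lambda_1(\theta)}$ and its derivatives tend to $\Pr[\theta+\gamma\in K]>0$ and its derivatives. Hence $\nabla^2\Lambda_1(\theta)\to M$. As $\mathcal C$ is closed, $M\in\mathcal C$. □

The proof of Theorem 1 is completed by the following matrix lemma.

**Lemma 4.** *If $M\in\mathcal C$ and $\tau>0$, then $R_\tau(M)\in\mathcal C$.*

*Proof.* Write $R=R_\tau(M)\succeq0$ and $\varphi(\lambda)=\lambda/(1+\tau\lambda)$. We claim that for every $i$,

$$\varphi(kM_{ii})\le kR_{ii}\qquad\text{and}\qquad\|Re_i\|^2\le R_{ii}\,\varphi(kM_{ii}). \tag{10}$$

If $M_{ii}=0$, then $Me_i=Re_i=0$ and both hold. Otherwise take a spectral decomposition $M=\sum_j\lambda_ju_ju_j^\top$. Let $Y$ be the random variable that equals $\lambda_j$ with probability $\lambda_j\langle u_j,e_i\rangle^2/M_{ii}$. Then

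$$\mathbb EY=\frac{\|Me_i\|^2}{M_{ii}}\le kM_{ii},\qquad R_{ii}=M_{ii}\,\mathbb E\frac1{1+\tau Y},\qquad\|Re_i\|^2=M_{ii}\,\mathbb E\frac{\varphi(Y)}{1+\tau Y}.$$

By Jensen's inequality, $R_{ii}\ge M_{ii}/(1+\tau kM_{ii})$. This is the first part of (10).

The function $\varphi$ is increasing and concave, while $1/(1+\tau\lambda)$ is decreasing. An increasing and a decreasing function of $Y$ have nonpositive covariance, so

$$\|Re_i\|^2\le R_{ii}\,\mathbb E\varphi(Y)\le R_{ii}\,\varphi(\mathbb EY)\le R_{ii}\,\varphi(kM_{ii}).$$

This is the second part. Together the two parts give $\|Re_i\|\le\sqrt k\,R_{ii}$.

Lastly, $R_\tau(A)=\tau^{-1}\big(I-(I+\tau A)^{-1}\big)$ is monotone in the semidefinite order, because inversion reverses that order. Using the first part of (10) again,

$$R\preceq R_\tau\big(k\operatorname{diag}(M)\big)\preceq k\operatorname{diag}(R).\qquad\square$$

### 3.2. Fewer oracle calls

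A single oracle call can certify that the current leader will remain the leader for many rounds, whatever the losses turn out to be.

**Theorem 5.** *Let $T\ge2$. Against an oblivious adversary, the predictions of Algorithm 1 can be reproduced almost surely with an expected number of oracle calls that is*

$$O\Big(\sqrt{\ln N}\,\big(\sqrt T+\sqrt{k\ln(dT)}\,\ln T\big)\ln T\Big).$$

*In particular, $O(\sqrt{T\ln N}\,\ln T)$ calls suffice when $T\ge k\ln(dT)\ln^2T$.*

*Proof.* Condition on $U$. Write $\eta_t=\eta_t(U)$, which is nonincreasing in $t$, and $y_t=\Theta_t+\eta_tZ$. Let $L=2\sqrt{\ln(2dT)}$. Each $Z_i$ has variance at most $2$, so $\Pr[\|Z\|_\infty>L]\le1/T$. On that event we call the oracle in every round, which costs at most one call in expectation.

Otherwise we process intervals of rounds recursively, starting with $[T]$. On reaching the first round of $I=\{t,\dots,t'\}$, we do the following.

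1. Call the oracle at $y_t$ to obtain $x$. If $|I|=1$, predict $x$ and finish.
2. Set $r_I=|I|+L(\eta_t-\eta_{t'})$, and call the oracle at $y_t+r_I(2x-\mathbf 1)$.
3. If the answer is $x$, the test *passes*, and we predict $x$ throughout $I$. Otherwise we split $I$ into two nearly equal halves and process them in turn.

For binary vectors, $\langle2x-\mathbf 1,x-x'\rangle=\|x-x'\|_1$. A passed test therefore implies

$$\langle y_t,x'-x\rangle\ge r_I\|x'-x\|_1\qquad\text{for all }x'\in\mathcal X .$$

Since $\|y_j-y_t\|_\infty\le r_I$ for $j\in I$, the element $x$ is a leader in every round of $I$. Leaders are almost surely unique, so the predictions are those of Algorithm 1.

Next fix an interval $I$ of the full recursion tree. We bound the probability that its test would fail, whether or not it is performed. Let $\xi=(\gamma,g)$, let $C_x$ be the set of $\xi$ for which $x$ is the unique leader at $y_t$, and set

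$$v_x=\frac{r_I}{\eta_t}\big(2x,\,-\sqrt k\big)\in\mathbb R^{d+1}.$$

Adding $v_x$ to $\xi$ adds $r_I(2x-\mathbf 1)$ to $y_t$. If $\xi+v_x\in C_x$, then $\xi\in C_x$ as well, and the test passes. These events are disjoint for different $x$. By the formula for a shifted Gaussian density,

$$\Pr[\text{pass}]\ge\sum_x\Pr[\xi+v_x\in C_x]=\mathbb E\exp\Big(\langle v_{x_t},\xi\rangle-\tfrac12\|v_{x_t}\|^2\Big).$$

Put $\epsilon=r_I\sqrt{2k\ln N}/\eta_t$. We have $\mathbb E\langle v_{x_t},\xi\rangle\ge-2\epsilon$, and $\frac12\|v_{x_t}\|^2\le\frac52kr_I^2/\eta_t^2\le2\epsilon^2$. By Jensen's inequality, the test fails with probability at most $\min\{1,2\epsilon+2\epsilon^2\}\le4\epsilon$.

The intervals at one level of the tree are disjoint. Summing over them and using (3),

$$\sum_I\frac{r_I}{\eta_{\min I}}\le\sum_{t=1}^T\frac1{b_t}+L\ln\frac{b_0}{b_T}\le4\sqrt{T/k}+L\ln(2\sqrt T+1).$$

Each level therefore has at most $4\sqrt{2\ln N}\,\big(4\sqrt T+\sqrt k\,L\ln(2\sqrt T+1)\big)$ failures in expectation. There are $O(\ln T)$ levels. Each failure creates two intervals, and each interval costs at most two calls. □

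## 4. Lower bounds

Let $\mathcal B_{k,N}\subseteq\{0,1\}^{kN}$ consist of the indicators of $N$ disjoint blocks of $k$ coordinates. All losses in this section are constant on each block, so the problem is prediction with expert advice, scaled by $k$.

The optimality of the constant in Theorem 1 follows from the classical argument of Cesa-Bianchi et al. (1997). In each round, give the coordinates of each block a common fair $\{0,1\}$ loss, independently across blocks and rounds. Every learner has expected loss $kT/2$. By the central limit theorem and bounded second moments, the best block has expected loss $kT/2-k\sqrt T(m_N/2+o(1))$. Hence, for every $k$ and every learner,

$$\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \sup_{\text{adversary}}\frac{\mathbb E[\mathrm{Regret}]}{k\sqrt{T\ln N/2}}\ge1 .$$

### 4.1. Fixed variance

Let $\mathcal A_\eta$ be the algorithm of Cohen and Hazan (2015), which predicts a minimizer of $\langle x,\Theta_t+\eta\gamma\rangle$ with the same $\eta$ in all rounds.

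**Theorem 6.** *If $|x|=k$ for all $x\in\mathcal X$ and $\eta=\sqrt{kT/8}$, then $\mathcal A_\eta$ has expected regret at most $k\sqrt{T\ln N}+1.1\,k\sqrt T$. Conversely, on $\mathcal B_{k,N}$ with $N$ even,*

$$\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \inf_{\eta>0}\ \sup_{\text{adversary}}\frac{\mathbb E[\mathrm{Regret}(\mathcal A_\eta)]}{k\sqrt{T\ln N}}\ge1 .$$

*Proof.* For the upper bound, $g$ does not affect the leader, so $\mathbb E[x_t]=\nabla\Phi(\Theta_t,\eta)$. Taylor's theorem, Lemma 2 and $\omega\le W$ give

$$\mathbb E\langle x_t,\theta_t\rangle\le\Phi(\Theta_{t+1},\eta)-\Phi(\Theta_t,\eta)+\frac{k}{8\eta}(W+3\sqrt k).$$

Summing, the expected regret is at most $\eta W+\frac{kT}{8\eta}(W+3\sqrt k)=\sqrt{kT/8}\,(2W+3\sqrt k)$. The bound follows from $W\le\sqrt{2k\ln N}$.

For the lower bound, divide all block losses by $k$. Block $j$ then has perturbation $\sigma\zeta_j$, where $\sigma=\eta/\sqrt k$ and the $\zeta_j$ are independent standard normal variables. As in Cohen and Hazan's lower bound, one adversary exploits small noise and another exploits large noise. We run them in succession so that their regrets add. Let $n=\lfloor(T-T^{3/4})/2\rfloor$.

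In the first $2n$ rounds, assign loss $1$ alternately to the first and the second half of the blocks, and $0$ to the other half. Let $D$ be the difference between the minima of $\zeta$ over the two halves. In each pair of rounds every block loses $1$, while the learner's expected loss is $1+\Pr[0<D<1/\sigma]$.

In the remaining rounds, assign loss $0$ to block $1$ and loss $1$ to all others. Let $Y=\zeta_1-\min_j\zeta_j$, so that $\mathbb EY=m_N$. After $j$ of these rounds, the learner avoids block $1$ whenever $\sigma Y>j$. Altogether,

$$\frac{\mathbb E[\mathrm{Regret}]}{k\sqrt T}\ge\frac{n}{\sqrt T}\Pr[0<D<1/\sigma]+\mathbb E\min\Big\{T^{1/4},\frac{\sigma Y}{\sqrt T}\Big\}. \tag{11}$$

The variable $D$ has a continuous density. Its value at zero is $\rho_N=\int p_N^2>0$, where $p_N$ is the density of the maximum of $N/2$ standard normal variables.

Fix $N$, let $\sigma$ depend on $T$, and pass to a subsequence along which $\sigma/\sqrt T\to c\in[0,\infty]$. If $c=0$ the first term of (11) diverges, and if $c=\infty$ the second does. Otherwise the lower limit of (11) is at least

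$$\frac{\rho_N}{2c}+c\,m_N\ge\sqrt{2\rho_Nm_N}.$$

To estimate $\rho_N$, let $\tilde p_N$ be the density of the centered and rescaled maximum, and let $q(z)=\exp(-z-e^{-z})$ be the Gumbel density. Since $q$ is bounded and continuous, convergence in law gives

$$\frac{\rho_N}{\sqrt{2\ln(N/2)}}=\int\tilde p_N^2\ \ge\ 2\int\tilde p_N\,q-\int q^2\ \longrightarrow\ \int q^2=\frac14 .$$

As $m_N/\sqrt{2\ln N}\to1$, we obtain $\sqrt{2\rho_Nm_N}\ge(1-o(1))\sqrt{\ln N}$. □

### 4.2. The number of oracle calls

We now consider randomized learners that access $\mathcal X$ only through the oracle and predict only elements that it has returned.

**Theorem 7.** *Let $R>0$ and $d\ge k(N+T)$. Suppose such a learner has expected regret at most $R$ and makes at most $Q$ calls in expectation. Assume this holds for every set of at most $N$ binary vectors with $k$ ones, and for every loss sequence. Then*

$$Q\ge\min\Big\{\frac N4,\ \frac12\Big\lfloor\frac{T}{\lceil4R/k\rceil}\Big\rfloor\Big\}.$$

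*Proof.* Let $h=\lceil4R/k\rceil$ and $J=\lfloor T/h\rfloor$. Fix $N-1+J$ disjoint blocks, and let the oracle break ties by a fixed order on them. Use a uniformly random permutation to divide the blocks into a set $\mathcal X_0$ of size $N-1$ and a list $s_1,\dots,s_J$.

There are $J$ stages of $h$ rounds. In stage $j$, the loss is $0$ on the coordinates of $s_j$ and $1$ elsewhere. Instance $0$ uses the set $\mathcal X_0$ and all the stages. Instance $j\ge1$ uses $\mathcal X_j=\mathcal X_0\cup\{s_j\}$ and the first $j$ stages. All later losses are zero. Let window $j$ run from the revelation of the first loss of stage $j$ to the last prediction of that stage.

Consider instance $j\ge1$. The regret is always nonnegative, and it equals $kh\ge4R$ unless the oracle returns $s_j$ before the last prediction of stage $j$. So the oracle does return $s_j$ by then with probability at least $3/4$.

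Before the first loss of stage $j$ is revealed, $s_j$ is uniform in $\mathcal X_j$, given $\mathcal X_j$ and the history. The probability that it has already been returned is thus at most $Q/N$. If $Q\le N/4$, then with probability at least $1/2$ the first return of $s_j$ occurs in window $j$.

On this event, and with the same random seed, the runs on instances $0$ and $j$ agree up to that call. Hence on instance $0$ the learner makes a call in window $j$ with probability at least $1/2$. The windows are disjoint, so $Q\ge J/2$. □

Fix $k$, and take $N=T$ and $d=2kT$. Any learner of this kind with regret $O(k\sqrt{T\ln N})$ needs $\Omega(\sqrt{T/\ln T})$ calls. Theorem 5 uses $O(\sqrt T\ln^{3/2}T)$.

## 5. Discussion and future work

In terms of $k$, $N$ and $T$, a perturbed leader matches the best possible regret to leading order, and on long horizons it needs the oracle in only a vanishing fraction of the rounds. This is a worst-case statement over structured sets. On a particular set the minimax regret can be much smaller, and we make no claim of optimality there.

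Two gaps remain. Hedge has no additive $k\sqrt T$ term, and we do not know whether a linear perturbation can avoid it on every set. Also, our schedule uses the horizon. Theorem 6 rules out a fixed variance, but leaves open the best constant when $T$ is unknown.

Lemma 3 uses the structure of $\mathcal X$ only to place the matrices $xx^\top$ in a convex cone preserved by $R_\tau$. Smaller invariant cones, tailored to specific families of sets, may give sharper bounds for those families.
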